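# Sharp Minimax Bounds for Copula-Based Prediction of Mixed Insurance Claims With Known Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Claims from bundled insurance coverages have point masses at zero whose sizes depend on covariates. Yang (2020) estimated their copula nonparametrically on a region where a fraction of the portfolio, bounded away from zero, is fully informative. A new policyholder need not lie in such a region. In this article, we determine how well that policyholder's probability of making no claim can be predicted when nothing is assumed about the distribution of the covariates. The margins are known, and the copula is arbitrary but does not depend on the covariates. For a fixed number $d$ of coverages and sample size $n\to\infty$, the minimax mean squared error is asymptotic to $1/n$ for $d=2$ and to $4/n$ for $d=3$. For general $d$, its upper and lower limiting constants are both $\{1+o(1)\}4^d/(2\pi d)$ as $d\to\infty$. An explicit estimator without tuning parameters attains these bounds, whereas Yang's estimator can be undefined with probability one. When $d\le n$ grows with $n$, the minimax risk is $n^{-1+o(1)}$ exactly when $d=o(\log n)$, and it has order $\sqrt{d/n}$ when $d$ is at least a fixed power of $n$. With unknown margins from a bounded Lipschitz parametric family and fixed $d$, the rate $(\log n)/n$ is attainable.

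**Keywords:** Copula regression; Curse of dimensionality; Inclusion–exclusion; Minimax lower bound; Zero-inflation

## 1. Introduction

An insurer that sells several coverages to one customer needs the joint distribution of that customer's claims. A basic feature of this distribution is the probability of a claim-free year, which determines, for example, the cost of a no-claim discount on the bundle. In a copula regression model, it equals the copula evaluated at the customer's marginal probabilities of a zero claim.

Zeros make this value hard to learn. A zero claim shows only that a latent uniform variable fell below a threshold, and the threshold changes from one policyholder to the next. Yang (2020) addressed the difficulty with a partial empirical copula. At a point $s$, it uses the policyholders whose thresholds all lie below $s$. Her uniform root-$n$ theory covers rectangles on which the proportion of such policyholders is bounded away from zero. Her simulations show a large variance where this proportion is small. They also show that, with many zeros, the error nearly doubles from two to three dimensions.

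These findings raise two questions. Can the restriction to a well-covered region be removed at the points where the insurer uses the copula? And is the deterioration with dimension a feature of one estimator or of the problem?

The closest related literature concerns multivariate censored data. Dabrowska (1988) and van der Laan (1996) studied product-limit and efficient estimation. Burke (1988) weighted uncensored observations by inverse observation probabilities. Gribkova and Lopez (2015) and Geerdens, Janssen, and Veraverbeke (2016) estimated copulas under bivariate censoring. This work gives limit theory for a fixed censoring law under positivity or tail conditions. In one dimension, Bitouzé, Laurent, and Massart (1999) obtained a distribution-free bound for a weighted Kaplan–Meier error. For binary vectors whose coordinates are erased independently at a common rate, Polyanskiy, Suresh, and Wu (2017) found dimension-free rates for the probability of the zero vector. Independence is restrictive in insurance, where coverages share rating variables. We know of no earlier minimax result for prediction with arbitrary multivariate thresholds.

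In this article, we answer both questions for known margins. No condition on the thresholds is needed for root-$n$ prediction in fixed dimension. The dimension, however, has a price that no estimator avoids. The minimax mean squared error is asymptotically at least $b_d^2/n$, where

$$
b_d=\binom{d-1}{\lfloor d/2\rfloor},\qquad b_d^2\sim\frac{4^d}{2\pi d}.
$$

This constant is exact for $d=2$ and $d=3$, the cases studied by Yang, and exact up to a factor tending to one as $d\to\infty$. By contrast, the probability that *every* coverage has a claim has minimax constant one in each dimension.

Section 2 presents the estimator and the results, including extensions to growing dimension and estimated margins. Section 3 constructs the least favorable examples, and Section 4 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Marginal Models and Prediction Risk

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Inequalities between vectors are coordinatewise. Given covariates $x$, the claim from coverage $j$ has distribution function

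$$
F_j(y\mid x)=p_j(x)+\{1-p_j(x)\}G_j(y\mid x),\qquad y\ge0,
$$

where $G_j(\cdot\mid x)$ is a continuous distribution function on $(0,\infty)$. As in Yang (2020), one copula $C$ applies to all covariate values. Thus $Y_{ij}=F_j^{-1}(U_{ij}\mid X_i)$, where the pairs $(X_i,U_i)$ are iid and $U_i\sim C$ is independent of $X_i$. Policyholders $1,\dots,n$ form the sample, and policyholder $0$ is new.

Put $P_{ij}=p_j(X_i)$. Then $Y_{ij}>0$ if and only if $U_{ij}>P_{ij}$, and

$$
W_{ij}:=F_j(Y_{ij}\mid X_i)=\max(U_{ij},P_{ij}).
$$

The margins are known except in Theorem 2.4, so we take the sufficient statistics $(P_i,W_i)$, $1\le i\le n$, as the data. We call the law $Q$ of $P_i$ the *design*. It may be any distribution on $[0,1]^d$. The value $P_{ij}=1$ represents a coverage that is not held.

The new policyholder makes no claim with conditional probability $C(P_0)$. The minimax risk for predicting it is

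$$
R_{n,d}=\inf_{\hat C}\ \sup_{C,Q}\ E\{\hat C(P_0)-C(P_0)\}^2 . \tag{1}
$$

The infimum is over all measurable estimators, which need not be copulas. For nonempty $A\subseteq[d]$, we also write $S_A(s)=\Pr(U_{0j}>s_j\text{ for all }j\in A)$. Then $S_A(P_0)$ is the conditional probability of a claim on every coverage in $A$.

### 2.2. The Partial Empirical Copula

Yang's estimator is

$$
\hat C_Y(s)=\frac{\sum_{i=1}^n1(W_i\le s)}{\sum_{i=1}^n1(P_i\le s)}.
$$

Two simple designs show its limits for prediction.

**Proposition 2.1.**

(a) Let $d=2$ and $P_i=(Z_i,1-Z_i)$, where $Z_i$ has a continuous distribution on $(0,1)$. For every $n$, the denominator of $\hat C_Y(P_0)$ is zero almost surely.

(b) Let $Q$ be uniform on $[1/4,3/4]^d$ and let $C$ be the independence copula. Under any convention for $0/0$,
$$E\{\hat C_Y(P_0)-C(P_0)\}^2\ge c_d(\log n)^d/n,$$
where $c_d>0$ depends only on $d$.

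Case (a) describes a single rating variable that raises one claim frequency and lowers the other. No earlier policyholder is then riskier than the new one on both coverages.

### 2.3. Nonparametric Copula Estimation

Policyholders whose thresholds are not all below $s$ are still informative when their claims are large. To use them, define

$$
\tilde S_A(s)=\sum_{i=1}^n\frac{1\{W_{ij}>\max(s_j,P_{ij})\text{ for all }j\in A\}}{1+\sum_{l=1}^n1(P_{lj}<W_{ij}\text{ for all }j\in A)} .
$$

Inclusion–exclusion and the uniformity of the margins suggest

$$
\tilde C(s)=1-\sum_{j=1}^d(1-s_j)+\sum_{|A|\ge2}(-1)^{|A|}\tilde S_A(s). \tag{2}
$$

The weights are inverse observation probabilities of the kind used by Burke (1988). The added one counts the new policyholder as part of the portfolio. This device, and the exchangeability argument it permits, follow leave-one-out analyses of linear prediction (Forster and Warmuth 2002). A claim receives a large weight only if few policyholders could have revealed it, and then it is unlikely to enter the prediction for the new one.

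### 2.4. Minimax Results

We first give bounds that hold at every sample size. Throughout, $K$ denotes an absolute constant whose value may change.

**Theorem 2.1.** Suppose the margins are known. There are constants $\kappa_d\le4^d$ with

$$
\kappa_2=1,\qquad \kappa_3=4,\qquad \lim_{d\to\infty}\kappa_d/b_d^2=1,
$$

such that, for every $n$, every copula $C$ and every design $Q$:

(a) $E\{\tilde C(P_0)-C(P_0)\}^2\le\kappa_d/(n+1)$;

(b) $E\{\tilde S_A(P_0)-S_A(P_0)\}^2\le1/(n+1)$ for each nonempty $A$;

(c) $E\sup_{P_0\le s\le 1}\{\tilde C(s)-C(s)\}^2\le Kd\,4^d/(n+1)$.

Since $F_j(y\mid X_0)\ge P_{0j}$ for $y\ge0$, part (c) controls the new policyholder's entire joint distribution function. Our main result shows how little room remains in (a) and (b).

**Theorem 2.2.** Fix $d\ge2$ and $0<\varepsilon<1$. There are a finitely supported design in $(0,1)^d$ and a finite-dimensional family $\{C_\theta\}$ of copulas with uniformly bounded densities, neither depending on $n$, such that all estimators satisfy

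$$
\liminf_{n\to\infty}\ n\sup_\theta E_\theta\{\hat C(P_0)-C_\theta(P_0)\}^2\ge(1-\varepsilon)^4b_d^2 .
$$

For the target $S_{[d]}(P_0)$, the same holds with $b_d^2$ replaced by one. The estimators may use knowledge of the margins, the design and the family.

Together, the two theorems give

$$
b_d^2\le\liminf_{n\to\infty}nR_{n,d}\le\limsup_{n\to\infty}nR_{n,d}\le\kappa_d . \tag{3}
$$

Hence $nR_{n,2}\to1$ and $nR_{n,3}\to4$, and both ends of (3) are asymptotic to $4^d/(2\pi d)$ as $d\to\infty$. In the worst case, a third coverage therefore requires four times as many policyholders for the same small error. For the probability of claims on all coverages, the minimax risk is asymptotic to $1/n$ for every fixed $d$.

The constants in (3) arise when $n$ tends to infinity first. When the dimension grows with the sample, the rate itself changes.

**Theorem 2.3.** Suppose the margins are known, $2\le d=d_n\le n$, and $n\to\infty$.

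(a) $R_{n,d}=n^{-1+o(1)}$ if and only if $d=o(\log n)$.

(b) If $d/\log n\to\infty$, then $n^{-o(1)}\sqrt{d/n}\le R_{n,d}\le K\sqrt{d/n}$.

(c) If $d\ge n^\gamma$ for a fixed $\gamma>0$, then $c_\gamma\sqrt{d/n}\le R_{n,d}\le K\sqrt{d/n}$ for large $n$, where $c_\gamma>0$.

The upper bound in (b) and (c) uses only $P_i$ and the indicator that policyholder $i$ made no claim. In regime (c), the claim amounts thus improve the minimax risk by at most a constant factor.

Finally, we allow unknown margins under the Lipschitz condition in Yang's Assumption 2.4.

**Assumption 2.1.** The margins are $F_j(\cdot\mid x,\beta_0)$, where $\beta_0$ lies in a known bounded set $\mathcal B\subset\mathbb R^\nu$. For a known $\alpha>0$ and all $j$, $x$, $y\ge0$ and $\beta,\beta'\in\mathcal B$,

$$
|F_j(y\mid x,\beta)-F_j(y\mid x,\beta')|\le\alpha|\beta-\beta'|.
$$

**Theorem 2.4.** Under Assumption 2.1, for each $n\ge2$ there is a predictor $\hat f$ based on $(X_i,Y_i)_{i=1}^n$ such that, for every $\beta_0$, copula and covariate distribution,

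$$
E\{\hat f(X_0)-C(P_0)\}^2\le K'\,\frac{\kappa_d+\nu\log(nd)}{n},
$$

where $K'$ depends only on $\alpha\operatorname{diam}(\mathcal B)$.

## 3. Least Favorable Examples

### 3.1. Fixed Dimension

The example for Theorem 2.2 has many rating classes and one parameter for each. The parameter of a class is invisible in all larger classes. Almost all information about it comes from a single rare outcome. Yet changing the probability of that outcome by $h$ changes the no-claim probability of the class by $b_dh$ in absolute value.

**Rating classes.** Put $k=\lfloor d/2\rfloor$ and list the $k$-element subsets of $[d]$ as $B_1,\dots,B_m$. For a large integer $L$, let $N=L^m$. Write $\omega\in\{0,\dots,N-1\}$ in base $L$ as $\sum_{l=1}^m\omega_lL^{m-l}$, and set

$$
z_j(\omega)=\sum_{l:\,j\notin B_l}\omega_lL^{m-l}.
$$

These vectors have two properties.

- **(P1)** If $\omega<\omega'$, then $z_j(\omega)\ge z_j(\omega')$ for at most $k$ indices $j$. Indeed, if $l$ is the first digit at which they differ, then $z_j(\omega)<z_j(\omega')$ for all $j\notin B_l$.
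- **(P2)** If $|A|\le k$, then at least $L$ values of $\omega'$ satisfy $z_j(\omega')=z_j(\omega)$ for all $j\in A$. To see this, choose $B_l\supseteq A$ and vary digit $l$.

Selecting digits to obtain (P1) is the construction of increasing sequences in Gowers and Long (2016, Proposition 1.12). We use one digit for every $k$-set so that (P2) also holds.

**Perturbations.** Let $z(\omega,A)$ have coordinate $z_j(\omega)$ for $j\in A$ and $-1$ otherwise. With $\delta_z$ denoting a point mass, define

$$
c_A=\sum_{B\supseteq A,\ |B|>k}(-1)^{|B|-|A|},\qquad
\Delta_\omega=\sum_{A\subseteq[d]}c_A\,\delta_{z(\omega,A)}.
$$

We show in Section A.4 that every $k$-dimensional margin of $\Delta_\omega$ vanishes. Signed measures of this kind are familiar from approximate inclusion–exclusion (Linial and Nisan 1990). Set

$$
\mu_0=\frac1N\sum_\omega\Big\{(1-\varepsilon)\delta_{z(\omega,[d])}+\varepsilon2^{-d}\sum_{A\subseteq[d]}\delta_{z(\omega,A)}\Big\},
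\qquad
\mu_\theta=\mu_0+\sum_\omega\theta_\omega\Delta_\omega .
$$

Here $\theta\in[-t,t]^N$, and $t>0$ is small enough that $\mu_\theta\ge(1-\varepsilon)\mu_0$. Each $\mu_\theta$ is then a probability measure with the same univariate margins as $\mu_0$.

**Copulas and design.** Draw $\xi\sim\mu_\theta$. Given $\xi=x$, draw the $U_j$ independently and uniformly on the intervals $(\mu_0(\xi_j<x_j),\,\mu_0(\xi_j\le x_j)]$. Each $U_j$ is uniform on $(0,1)$, so $U$ has a copula $C_\theta$ as its distribution function. Its density is constant on the cells of a fixed finite grid. The design puts mass $q_\omega\propto\varepsilon^{-\omega}$ at the point $s(\omega)$ with coordinates

$$
s_j(\omega)=\mu_0\{\xi_j<z_j(\omega)\}\in(0,1).
$$

These points are distinct by (P1). A policyholder in class $\omega$ claims on coverage $j$ exactly when $\xi_j\ge z_j(\omega)$.

### 3.2. Growing Dimension

The preceding example requires a very large sample. For Theorem 2.3, we use a portfolio in which each customer holds a small bundle.

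Let $k\ge2$, $m\ge1$ and $r\ge1$ now be any integers with $rkm\le d$. Form $r$ disjoint groups of coverages, each consisting of $k$ blocks of size $m$. A *bundle* $J$ contains one coverage from each block of one group, so there are $rm^k$ bundles. The design chooses $J$ uniformly and sets $P_j=1/2$ for $j\in J$ and $P_j=1$ otherwise.

**Lemma 3.1.** Let $t=(2m)^{-(k-1)/2}$. For every choice of $\theta_J\in[-t,t]$, one for each bundle, there is a random vector $\xi\in\{-1,1\}^d$ with mean zero such that, for every $J$,

$$
\Pr(\xi_j=x_j\text{ for all }j\in J)=2^{-k}\Big(1+\theta_J\prod_{j\in J}x_j\Big). \tag{4}
$$

Given $\xi$, draw the $U_j$ independently, uniformly on $(0,1/2]$ if $\xi_j=1$ and on $(1/2,1)$ otherwise. This defines a copula under which bundle $J$ has no-claim probability $2^{-k}(1+\theta_J)$. Thus a single copula lets all $rm^k$ probabilities vary freely within a common interval.

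## 4. Conclusions

This article studied prediction from mixed claim data without conditions on the covariate distribution. With known margins and fixed dimension, the well-covered region in Yang (2020) is unnecessary for root-$n$ prediction. The curse of dimensionality is unavoidable in the worst case, and (3) measures it.

Several questions remain. We have not found the exact constant for a given $d\ge4$, the sharp dependence on $d$ in Theorem 2.1(c), or the exponent of $n$ when $d$ is proportional to $\log n$. We also do not know whether the logarithm in Theorem 2.4 can be removed for the usual Tweedie and frequency-severity models.

## Appendix: Proofs

We use two standard inequalities.

**(I1) Maximal inequality.** Let $\mathcal S$ be a class of sets of Vapnik–Chervonenkis dimension at most $d$, such as the upper orthants of $\mathbb R^d$. For fixed points $x_i$, fixed reals $h_i$ and independent fair signs $\sigma_i$,

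$$
E\sup_{S\in\mathcal S}\Big\{\sum_i\sigma_ih_i1(x_i\in S)\Big\}^2\le Kd\sum_ih_i^2 .
$$

This follows from van der Vaart and Wellner (1996, Corollary 2.2.5 and Theorem 2.6.4), applied to the probability measure with weights proportional to $h_i^2$.

**(I2) Van Trees inequality** (Gill and Levit 1995). Suppose a regular model indexed by $\theta\in[-t,t]$ has Fisher information at most $I$ per observation, and the target is affine in $\theta$ with slope $b$. Under the prior density $t^{-1}\cos^2\{\pi\theta/(2t)\}$, every estimator from $n$ observations has Bayes mean squared error at least $b^2/(nI+\pi^2/t^2)$.

### A.1. Proof of Proposition 2.1

In (a), $P_i\le P_0$ forces $Z_i=Z_0$, which has probability zero for $i\ge1$.

In (b), let $D=\sum_{i=1}^n1(P_i\le P_0)$ and $\rho=Q([0,P_0])$. Given all thresholds, the numerator of $\hat C_Y(P_0)$ is binomial with parameters $D$ and $C(P_0)$. Also $C(P_0)\{1-C(P_0)\}\ge4^{-d-1}$. The risk is therefore at least $4^{-d-1}E\{1(D\ge1)/D\}$. When $n\rho\ge1$, the Cauchy–Schwarz inequality gives

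$$
E\{1(D\ge1)/D\mid P_0\}\ge\frac{\Pr(D\ge1\mid P_0)^2}{n\rho}\ge\frac{(1-e^{-1})^2}{n\rho}.
$$

Since $-\log\rho$ is a sum of $d$ independent standard exponential variables, $E\{\rho^{-1}1(n\rho\ge1)\}=(\log n)^d/d!$. ∎

### A.2. A Matrix Inequality

For sets $T_0,\dots,T_n\subseteq[d]$, put $n_A=\#\{i:A\subseteq T_i\}$. Define $(n+1)\times(n+1)$ matrices

$$
(\Pi_A)_{il}=\frac{1(A\subseteq T_i\cap T_l)}{n_A},\qquad M=\sum_{|A|\ge2}(-1)^{|A|}\Pi_A,
$$

with $\Pi_A=0$ if $n_A=0$. In the Frobenius norm, $\|\Pi_A\|\le1$. Define $\kappa_d$ as the supremum of $\|M\|^2$ over all $n$ and all such sets. The triangle inequality gives $\kappa_d\le4^d$.

**Lemma A.1.** We have $\kappa_2\le1$, $\kappa_3\le4$, and $\kappa_d\le\{1+o(1)\}b_d^2$ as $d\to\infty$.

*Proof.* For $d=2$ there is only one term. For $d=3$, use $\langle\Pi_A,\Pi_B\rangle=n_{A\cup B}^2/(n_An_B)$ for nonzero terms. If $n_{[3]}=0$, the remaining terms are orthogonal and $\|M\|^2\le3$. Otherwise, let $x,y,z\in(0,1]$ be the ratios $n_{[3]}/n_A$ for the three pairs $A$. Then

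$$
\|M\|^2=4+2(xy+yz+zx)-2(x+y+z)\le4.
$$

For large $d$, set

$$
r=\lceil2\log_2d\rceil,\quad w=\sqrt{d\log d},\quad a_-=\lceil d/2-w\rceil,\quad a_+=\lfloor d/2+w\rfloor,
$$

so that $2\le a_-<a_+\le3d/4$. Call the pair $(i,l)$ *large* if $|T_i\cap T_l|\ge d-r$. A prime on a matrix means that all entries at other pairs are set to zero.

*Step 1: pairs that are not large.* At such a pair, at most $2^{d-r}$ terms of $M_{il}$ are nonzero. Hence $M_{il}^2\le2^{d-r}\sum_A(\Pi_A)_{il}^2$. Summing gives

$$
\|M-M'\|^2\le4^d2^{-r}\le4^d/d^2 . \tag{5}
$$

*Step 2: averaging over chains.* By Hoeffding's inequality, at most $2^{d+1}/d^2$ sets have size outside $[a_-,a_+]$. Let $A_a$ consist of the first $a$ elements of a uniform random ordering of $[d]$, and put

$$
H=\sum_{a=a_-}^{a_+}(-1)^a\binom da\Pi'_{A_a}.
$$

Then $EH$ is the part of $M'$ coming from sizes in $[a_-,a_+]$. Thus

$$
\|M'\|\le(E\|H\|^2)^{1/2}+2^{d+1}/d^2 . \tag{6}
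$$

*Step 3: cancellation along a chain.* The entry $H_{il}$ vanishes unless $(i,l)$ is large and $A_{a_-}\subseteq T_i\cap T_l$. In that case, let $\tau$ be the largest $a\le a_+$ with $A_a\subseteq T_i\cap T_l$. Then

$$
H_{il}=\sum_{a=a_-}^{\tau}(-1)^a\binom da\frac1{n_{A_a}}.
$$

The factors $1/n_{A_a}$ are positive and nondecreasing. Summation by parts and the identity

$$
\sum_{a=0}^h(-1)^a\binom da=(-1)^h\binom{d-1}h \tag{7}
$$

give

$$
|H_{il}|\le\frac1{n_{A_\tau}}\max_{a_-\le h\le\tau}\Big|\sum_{a=h}^\tau(-1)^a\binom da\Big|
\le\frac{b_d+\binom{d-1}{\tau}}{n_{A_\tau}},
$$

because $b_d=\max_h\binom{d-1}h$.

At most $n_{A_{a_+}}^2$ pairs have $\tau=a_+$. They contribute at most $\{b_d+\binom{d-1}{a_+}\}^2$ to $\|H\|^2$. Moreover, $\binom{d-1}{a_+}\le\binom d{a_++1}\le2^{d+1}/d^2$.

Now fix $a_-\le a<a_+$ and condition on $A_a$. At most $n_{A_a}^2$ large pairs satisfy $A_a\subseteq T_i\cap T_l$. For each, the next element of the ordering lies outside $T_i\cap T_l$ with probability at most $r/(d-a)\le4r/d$. The pairs with $\tau=a$ therefore contribute at most $16b_d^2r/d$ in expectation. There are at most $2w$ such values of $a$, so

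$$
E\|H\|^2\le(b_d+2^{d+1}/d^2)^2+32b_d^2rw/d . \tag{8}
$$

Since $b_d\sim2^d/\sqrt{2\pi d}$ and $rw/d\to0$, the lemma follows from (5), (6) and (8). ∎

### A.3. Proof of Theorem 2.1

Condition on $P_0,\dots,P_n$. For $u\in[0,1]^d$, let $T_i(u)=\{j:u_j>P_{ij}\}$, and form $n_A(u)$, $\Pi_A(u)$ and $M(u)$ from these sets.

The $i$th numerator in $\tilde S_A(P_0)$ equals one exactly when $A\subseteq T_0(U_i)\cap T_i(U_i)$. The denominator is then $n_A(U_i)$. Also, row $0$ of $\Pi_A(u)$ sums to $1\{A\subseteq T_0(u)\}$. Hence

$$
\tilde S_A(P_0)=\sum_{i=1}^n\Pi_A(U_i)_{0i},\qquad S_A(P_0)=\sum_{i=0}^n\int\Pi_A(u)_{0i}\,dC(u).
$$

Formula (2) holds exactly with $C$ and $S_A$ in place of their estimators. Subtracting gives

$$
\tilde C(P_0)-C(P_0)=\sum_{i=1}^n\Big\{M(U_i)_{0i}-\int M(u)_{0i}\,dC(u)\Big\}-\int M(u)_{00}\,dC(u).
$$

The terms in braces are conditionally independent and centered. Bound their variances by second moments, and apply Jensen's inequality to the last term. The conditional mean squared error is at most

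$$
\int\sum_{i=0}^nM(u)_{0i}^2\,dC(u).
$$

For fixed $u$, the sets $T_0(u),\dots,T_n(u)$ are exchangeable. The expected squared norm of row $0$ is therefore $E\|M(u)\|^2/(n+1)\le\kappa_d/(n+1)$. This proves (a). Replacing $M$ by $\Pi_A$ proves (b).

For (c), fix $A$ and write $h_i(u)=\Pi_A(u)_{0i}$ and $I_s(u)=1(u_j>s_j\text{ for all }j\in A)$. If $s\ge P_0$, then $I_s(u)=1$ implies $A\subseteq T_0(u)$. Thus

$$
\tilde S_A(s)-S_A(s)=\sum_{i=1}^n\Big\{h_i(U_i)I_s(U_i)-\int h_iI_s\,dC\Big\}-\int h_0I_s\,dC .
$$

The last integral lies between $0$ and $\int h_0\,dC$. By symmetrization and (I1), the conditional expectation of the squared supremum over $s\ge P_0$ is at most $Kd\sum_{i=0}^n\int h_i^2\,dC$. By exchangeability, this has mean at most $Kd/(n+1)$. Minkowski's inequality over the fewer than $2^d$ sets $A$ proves (c).

Finally, (a) and Theorem 2.2, which is proved independently below, give $\kappa_d\ge b_d^2$. As $b_2=1$ and $b_3=2$, Lemma A.1 yields the stated properties of $\kappa_d$. ∎

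### A.4. Proof of Theorem 2.2

We use the construction in Section 3.1.

*Coefficients.* The definition of $c_A$ and (7) give

$$
c_{[d]}=1,\qquad c_A=0\ \text{ for }k<|A|<d,\qquad c_\emptyset=(-1)^{k+1}b_d .
$$

Möbius inversion gives $\sum_{A\supseteq B}c_A=1(|B|>k)$. Consequently, whenever $D\subseteq J$ and $|J|\le k$,

$$
\sum_{A:\,A\cap J=D}c_A=\sum_{D\subseteq B\subseteq J}(-1)^{|B|-|D|}\sum_{A\supseteq B}c_A=0. \tag{9}
$$

Thus all margins of $\Delta_\omega$ of dimension at most $k$ vanish. Since $k\ge1$, this justifies the construction of $C_\theta$.

*Targets.* We have $C_\theta\{s(\omega)\}=\mu_\theta\{\xi_j<z_j(\omega)\text{ for all }j\}$. Among the atoms of $\Delta_\omega$, only $z(\omega,\emptyset)$ lies in this event. The target is therefore affine in $\theta_\omega$ with slope $c_\emptyset=\pm b_d$. In the same way, $S_{[d]}\{s(\omega)\}$ has slope $c_{[d]}=1$.

*Information.* An observation from class $\omega'$ reveals $\xi$ with each coordinate $\xi_j<z_j(\omega')$ replaced by $-1$. Given this censored vector and the class, the law of $W$ does not depend on $\theta$. The experiment thus reduces to a finite model with positive cell probabilities that are affine in $\theta$.

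Suppose $\omega'>\omega$, and let $J=\{j:z_j(\omega)\ge z_j(\omega')\}$. Censoring maps $z(\omega,A)$ to $z(\omega,A\cap J)$. By (P1), $|J|\le k$. By (9), the image of $\Delta_\omega$ is zero. Class $\omega'$ therefore carries no information about $\theta_\omega$.

For $\omega'\le\omega$, the information is at most that in the uncensored vector $\xi$. We have $\mu_0\{z(\omega,[d])\}\ge(1-\varepsilon)/N$. For $|A|\le k$, (P2) gives $\mu_0\{z(\omega,A)\}\ge\varepsilon2^{-d}L/N$. Hence the uncensored information is

$$
\sum_A\frac{c_A^2}{\mu_\theta\{z(\omega,A)\}}
\le\frac N{1-\varepsilon}\Big\{\frac1{1-\varepsilon}+\frac{2^d}{\varepsilon L}\sum_{|A|\le k}c_A^2\Big\}.
$$

The $c_A$ depend only on $d$, so we can fix $L$ such that this is at most $N(1-\varepsilon)^{-3}$. Also, $\sum_{\omega'\le\omega}q_{\omega'}\le q_\omega/(1-\varepsilon)$. The information about $\theta_\omega$ in one observation is thus at most $Nq_\omega(1-\varepsilon)^{-4}$, uniformly in $\theta$.

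*Risk.* Give the coordinates of $\theta$ independent priors as in (I2). For each $\omega$, condition on the other coordinates and apply (I2). Averaging over the class of the new policyholder gives

$$
n\sup_\theta E_\theta\{\hat C(P_0)-C_\theta(P_0)\}^2
\ge\sum_{\omega=0}^{N-1}\frac{nq_\omega b_d^2}{nNq_\omega(1-\varepsilon)^{-4}+\pi^2/t^2}.
$$

The right side tends to $(1-\varepsilon)^4b_d^2$. For $S_{[d]}$, replace the squared slope $b_d^2$ by one. ∎

### A.5. Proof of Lemma 3.1

Consider one group, and index its bundles by $(i_1,\dots,i_k)\in[m]^k$. Let $\mathcal K$ be the convex hull of the tensors $x^1\otimes\dots\otimes x^k$ with $x^l\in\{-1,1\}^m$. We show that $[-t,t]^{m^k}\subseteq\mathcal K$, by the classical mixed-norm argument associated with Bohnenblust and Hille (1931).

For independent fair signs, Szarek (1976) proved $E|\sum_i a_i\sigma_i|\ge2^{-1/2}\|a\|_2$. Apply this successively to independent sign vectors $\sigma^2,\dots,\sigma^k$. At each step, use the Jensen bound $E(\sum_iZ_i^2)^{1/2}\ge\{\sum_i(E|Z_i|)^2\}^{1/2}$. For any real array $a$, we obtain

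$$
\begin{aligned}
\max_{v\in\mathcal K}\langle a,v\rangle
&\ge\sum_{i_1}E\Big|\sum_{i_2,\dots,i_k}a_{i_1\dots i_k}\sigma^2_{i_2}\cdots\sigma^k_{i_k}\Big|\\
&\ge2^{-(k-1)/2}\sum_{i_1}\Big(\sum_{i_2,\dots,i_k}a_{i_1\dots i_k}^2\Big)^{1/2}\ge t\|a\|_1 .
\end{aligned}
$$

The last expression is the support function of the cube, which proves the inclusion.

There are thus random sign vectors $x^1,\dots,x^k$ with $E(x^1_{i_1}\cdots x^k_{i_k})=\theta_{(i_1,\dots,i_k)}$ for all indices. Independently, draw $(\eta_1,\dots,\eta_k)$ uniformly among sign vectors with product one, and assign $\eta_lx^l$ to block $l$. The product over each bundle is unchanged. Given that product, the signs in the bundle are uniform over the $2^{k-1}$ possibilities. This proves (4), and each coordinate has mean zero because $k\ge2$. Treat the groups independently and give unused coordinates independent fair signs. ∎

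### A.6. Proof of Theorem 2.3

*Upper bound.* Put $Z_i=1(Y_i=0)$, so that $E(Z_i\mid P_i)=C(P_i)$. Let $\hat C$ minimize $\sum_{i=1}^n\{Z_i-C'(P_i)\}^2$ over the compact set of all copulas $C'$. Its risk in (1) is its expected excess squared loss. That loss is 2-Lipschitz on $[0,1]$, so symmetrization and contraction bound the risk by

$$
\frac Kn\,E\sup_{C'}\Big|\sum_{i=1}^n\sigma_iC'(P_i)\Big|
\le\frac Kn\,E\sup_u\Big|\sum_{i=1}^n\sigma_i1(P_i\ge u)\Big| .
$$

The inequality holds because $C'(s)=\int1(s\ge u)\,dC'(u)$. By (I1), $R_{n,d}\le K\sqrt{d/n}$.

*General lower bound.* In Section 3.2, an observation reduces to its bundle $J$ and the signs $(\xi_j)_{j\in J}$. By (4), its information about a given $\theta_J$ is $1/\{rm^k(1-\theta_J^2)\}$. This is at most $2/(rm^k)$, since $t^2\le1/2$. The target for bundle $J$ has slope $2^{-k}$. Independent priors and (I2) give

$$
R_{n,d}\ge\frac{4^{-k}}{2n/(rm^k)+\pi^2(2m)^{k-1}}\qquad\text{whenever }k\ge2,\ rkm\le d. \tag{10}
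$$

*Part (a).* Taking $k=2$ and $r=m=1$ shows that $nR_{n,d}$ is bounded away from zero. Since $R_{n,d}\le4^d/n$, the condition $d=o(\log n)$ is sufficient.

Conversely, suppose $d\ge c\log n$ along a subsequence, with $c>0$. Take $r=1$, $m=8$ and $k=\lfloor c'\log n\rfloor$, where $c'=\min(c/8,1/\log128)$. Then $8k\le d$ and $16^k\le n/8^k$. For large $n$, (10) gives $R_{n,d}\ge2^k/(12n)$, which is not $n^{-1+o(1)}$.

*Parts (b) and (c).* Let $\lambda=d/\log n\to\infty$, and choose

$$
k=1+\Big\lceil\frac{\log n}{\log\lambda}\Big\rceil,\qquad
m=\big\lceil(n/d)^{1/(2k-2)}\big\rceil,\qquad
r=\Big\lfloor\frac d{km}\Big\rfloor .
$$

Then $k=o(\log n)$ and $m\le2\sqrt\lambda$. For large $n$, it follows that $km\le d$ and $r\ge d/(2km)$. Since $d\le n$,

$$
\sqrt{n/d}\le m^{k-1}\le2^{k-1}\sqrt{n/d}.
$$

The denominator in (10) is at most $(4k+\pi^24^{k-1})\sqrt{n/d}\le3\cdot4^k\sqrt{n/d}$. Hence

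$$
R_{n,d}\ge\tfrac13\,16^{-k}\sqrt{d/n}.
$$

This proves (b). If $d\ge n^\gamma$, then $k\le2+2/\gamma$ for large $n$, which proves (c). ∎

### A.7. Proof of Theorem 2.4

Let $n'=\lfloor n/2\rfloor$ and $\eta=1/(dn^3)$. Choose an $(\eta/\alpha)$-net $\mathcal N\subseteq\mathcal B$ with

$$
|\mathcal N|\le\{1+2\alpha\operatorname{diam}(\mathcal B)/\eta\}^\nu .
$$

For each $\beta\in\mathcal N$, compute (2) from the first $n'$ observations with the margins at $\beta$, reading the condition $W_{ij}>P_{ij}$ as $Y_{ij}>0$. Evaluate it at the zero probabilities $(F_j(0\mid x,\beta))_{j\le d}$ and truncate to $[0,1]$. Call the result $f_\beta(x)$.

For a net point nearest to $\beta_0$, every $W_{ij}$ and $P_{lj}$ moves by at most $\eta$. The linear term in (2) moves by at most $d\eta\le1/n$. The other terms depend on $\beta$ only through comparisons of $W_{ij}$, for positive claims, with $P_{lj}$, $0\le l\le n'$. They are unchanged unless $|U_{ij}-P_{lj}|\le2\eta$ for some such $i,l,j$. Each $U_{ij}$ is uniform and independent of the thresholds, so this event has probability at most $4\eta dn'(n'+1)\le4/n$. Theorem 2.1(a) now gives, for this net point,

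$$
E\{f_\beta(X_0)-C(P_0)\}^2\le\frac{2\kappa_d}{n'+1}+\frac2{n^2}+\frac4n .
$$

Choose $\hat f$ among the $f_\beta$ by least squares on the remaining observations, with response $1(Y_i=0)$. The hold-out oracle inequality for bounded regression (Györfi et al. 2002, Theorem 7.1) bounds its risk by twice the smallest candidate risk plus $K(1+\log|\mathcal N|)/(n-n')$. Substituting the two bounds above proves the theorem. ∎
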